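# On Sharp Kruskal Bounds for Rank-$(L_r,L_r,1)$ Decompositions and Their Applications in Blind Signal Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study decompositions into $R$ terms of multilinear rank $(L_r,L_r,1)$ whose mixing vectors are pairwise independent and span $I$ dimensions. We count the Kruskal ranks $\kappa_B,\kappa_C$ of the other two factors in columns instead of blocks. For equal ranks $L$, the decomposition is unique if $I+\kappa_B/L+\kappa_C/L>2R+1$, except when $I=2<R$. In that case one factor must also have full column rank, and the two conditions together are necessary and sufficient. If only the total rank is known, the two fractions must be rounded down. Both thresholds are exact in the worst case. For unequal ranks we find the best bound on $\kappa_B+\kappa_C$. As an application, $(2R-I+1)L$ samples suffice to separate $R$ exponential polynomials of degree $L$ with disjoint poles, and in the worst case no fewer do.**

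## I. INTRODUCTION

A *block term decomposition* in rank-$(L_r,L_r,1)$ terms writes a tensor as $\mathcal T=\sum_{r=1}^R E_r\otimes a_r$, where $E_r$ is a $J\times K$ matrix of rank $L_r$ [2]. In blind signal separation, $E_r$ encodes a source and $a_r$ describes how it reaches the sensors [3]. Short records and compression make $J$ and $K$ small, so one needs to know how small they can be before uniqueness is lost.

Yang, Kang, Peng, Liu and Cheng [1, Theorems III.1 and III.2] treat two terms of ranks $L_1\le L_2$. Read $J$ and $K$ as the dimensions spanned by the columns and by the rows of both blocks. Then their condition for uniqueness is $J=K>(L_1+2L_2)/2$, and their counterexamples lie on the line $J+K=L_1+2L_2$. For equal ranks the threshold is one and a half blocks per side, which no count of whole blocks expresses. We ask *what general law this is the first case of, especially when there are fewer sensors than sources.*

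For rank-one terms, Kruskal's bound [5] is sharp by Derksen [6], and it was generalized in [7], [8]. For blocks of equal rank, De Lathauwer [2, Lemma 4.2] gave a Kruskal condition that counts whole blocks. It determines the vectors $a_r$, and it determines the decomposition if they are independent (see [4, Theorem 1.8]). The closest work is that of Domanov and De Lathauwer [4]. Their deterministic method needs no factor of full column rank, but it needs that no row space of a block lies in the sum of the others, or the same for columns. Generic uniqueness is studied in [4], [9], and two-term decompositions of pencils in [10].

For pairwise independent $a_r$, we obtain the following.

1. For arbitrary known ranks, we find the best bound on $\kappa_B+\kappa_C$ that forces uniqueness (Theorems II.3 and V.1). One further condition is needed when three of the $a_r$ are dependent.
2. For two sensors and at least three terms, these conditions are necessary for every tensor (Theorem III.1).
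3. De Lathauwer's whole-block condition gives uniqueness of the entire decomposition, for arbitrary ranks, even if only $\sum L_r$ is known (Theorem IV.1). For equal ranks it is the exact threshold for this stronger property (Theorem V.2).

Apart from item 2, sharpness refers to the worst case. Generic tensors can be unique well beyond these bounds [4].

### A. Notation and definitions

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\langle\cdot\rangle$ denotes linear span. We fix
$$\mathcal T=\sum_{r=1}^R E_r\otimes a_r,\qquad \operatorname{rank}E_r=L_r,\quad 1\le L_1\le\dots\le L_R,\quad R\ge2. \tag{1}$$
Let $B_r\subset\mathbb F^J$ and $C_r\subset\mathbb F^K$ be the column and row spaces of $E_r$. Put $N_S=\sum_{r\in S}L_r$ and $N=\sum_r L_r$. Let $A=\langle a_1,\dots,a_R\rangle$ and $I=\dim A$. Let $k$ be the largest integer such that any $k$ of the $a_r$ are independent. *We always assume $k\ge2$*, which is necessary for uniqueness. For $\alpha\in A^*$ write $\mathcal T(\alpha)=\sum_r\alpha(a_r)E_r$.

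**Definition I.1.** A *competitor* of (1) is an expression $\mathcal T=\sum_{r=1}^RE'_r\otimes a'_r$ with $\operatorname{rank}E'_r\le L_r$ and $a'_r\ne0$. The decomposition is *unique* if every competitor has the same terms up to order.

**Definition I.2.** The *fine Kruskal rank* $\kappa_B$ is the largest integer $\kappa\le N$ such that
$$\dim\sum_{r\in S}B_r\ge\min\{N_S,\kappa\}\quad\text{for all }S\subset\{1,\dots,R\}.$$
The *block Kruskal rank* $k'_B$ of [2] is the largest $m\le R$ such that any $m$ of the $B_r$ are independent. We define $\kappa_C$ and $k'_C$ in the same way.

For $R=2$ we have $\kappa_B=\dim(B_1+B_2)$. For equal ranks $L$ we have $k'_B=\lfloor\kappa_B/L\rfloor$. For generic blocks, and for the Hankel blocks with disjoint poles in Section VI, $\kappa_B=\min\{J,N\}$ and $\kappa_C=\min\{K,N\}$.

**Definition I.3.** Let $\eta$ be the sum of the $I-k+1$ smallest and the $k-2$ largest ranks:
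$$\eta=(L_1+\dots+L_{I-k+1})+(L_{R-k+3}+\dots+L_R).$$
Put $\eta_0=\eta-L_{I-k+1}$ and $\theta=\min\{\eta,\ N-L_R\}$.

### B. Outline of the paper

Section II proves the criteria for known ranks. Section III settles the case of two sensors, and Section IV treats unknown ranks. Section V shows that the bounds are sharp. Section VI applies them to blind signal separation.

## II. CRITERIA OF UNIQUENESS

For $I=R$, De Lathauwer [3] characterizes uniqueness by the ranks of linear combinations of the $E_r$. We begin with a sufficient condition of this kind for every $I$. When all $L_r=1$, hypothesis (a) is condition $(\mathrm U_m)$ of [7].

**Theorem II.1.** *The decomposition (1) is unique if both of the following hold.*

(a) *For every $w\in\mathbb F^R$, with support $S$,*
$$\operatorname{rank}\sum_r w_rE_r\ge\min\{N_S,\ N-\theta+1\}.$$

(b) *Either $I=R$, or the spaces $B_r$, $r\in S$, are independent whenever $N_S\le N-\eta_0$.*

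Hypothesis (a) makes the $E_r$ linearly independent. The next lemma is the argument behind De Lathauwer's criterion.

**Lemma II.2.** *Assume (a). A competitor with $\langle E_1,\dots,E_R\rangle\subset\langle E'_1,\dots,E'_R\rangle$ has the same terms as (1).*

*Proof.* The two spans are equal, so $E'_s=\sum_r w_{sr}E_r$ for an invertible matrix $(w_{sr})$. Choose a permutation $\pi$ with $w_{s\pi(s)}\ne0$ for all $s$. Since $N-\theta+1>L_R$, hypothesis (a) gives $\operatorname{rank}E'_s\ge L_{\pi(s)}$. The inequality is strict if row $s$ has two nonzero entries. But $\sum_s\operatorname{rank}E'_s\le N$, so $E'_s=w_{s\pi(s)}E_{\pi(s)}$ for every $s$. Independence of the $E_r$ then gives $w_{s\pi(s)}a'_s=a_{\pi(s)}$. □

*Proof of Theorem II.1.* Take a competitor. We prove the inclusion in Lemma II.2. It involves only the matrices, so we may apply a projection onto $A$ that kills no $a'_r$, and assume $a'_r\in A$. If $I=R$, each $E_r$ equals some $\mathcal T(\alpha)$, and we are done.

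Let $I<R$. Since the $E_r$ are independent, $\mathcal T(\alpha)\ne0$ for $\alpha\ne0$. Hence the $a'_r$ span $A$. For a subspace $G\subset A$ put
$$\mu(G)=\sum_{a_r\in G}L_r,\qquad \mu'(G)=\sum_{a'_r\in G}L_r.$$
Let $W=\langle a'_{R-k+3},\dots,a'_R\rangle$ and $\sigma=L_{R-k+3}+\dots+L_R$. For $k=2$ both are zero.

*Step 1. If $G\supset W$ is a proper subspace spanned by some of the $a'_r$, then $\mu(G)\ge\mu'(G)$.* This is a weighted form of the induction in Kruskal's permutation lemma [5], run only above $W$.

First let $G=\ker\alpha$ be a hyperplane. It contains the $k-2$ vectors defining $W$ and at least $I-k+1$ further $a'_r$. So $\mu'(G)\ge\eta\ge\theta$, and
$$\min\{N-\mu(G),\ N-\theta+1\}\le\operatorname{rank}\mathcal T(\alpha)\le N-\mu'(G)\le N-\theta.$$
Hence $\mu(G)\ge\mu'(G)$.

Now let $G$ have codimension at least 2. Let $G_1,\dots,G_m$ be the distinct spaces $G+\langle a'_r\rangle$ with $a'_r\notin G$. Then $m\ge2$, and any two of them meet in $G$. By downward induction,
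$$N+(m-1)\mu'(G)=\sum_i\mu'(G_i)\le\sum_i\mu(G_i)\le N+(m-1)\mu(G). \tag{2}$$
This proves the claim.

*Step 2. The vectors agree modulo $W$.* Since $\dim W\le k-2$, the set $H=\{r:a_r\in W\}$ has at most $k-2$ elements. Thus
$$\sigma\ge\mu(W)\ge\mu'(W)\ge\sigma.$$
It follows that $|H|=\dim W=k-2$ and $N_H=\sigma$, and that exactly $k-2$ of the $a'_r$ lie in $W$. Also, (2) is an equality for $G=W$. Therefore $\mu(G_i)=\mu'(G_i)$ for all $i$, and every $a_r$ lies in some $G_i$.

Each $G_i$ has dimension $k-1$, so $G_i\setminus W$ contains at most one $a_r$. It contains at least one $a'_r$. Both families have $R-k+2$ members outside $W$. So each $G_i\setminus W$ contains exactly one member of each family, and the two have the same weight. After renumbering and rescaling the competitor,
$$a'_r\in W\ \ (r\in H),\qquad a'_r-a_r\in W,\ \ \operatorname{rank}E'_r\le L_r\ \ (r\notin H).$$

*Step 3. $E'_r=E_r$ for $r\notin H$.* Let $h=\ker\alpha$ be a hyperplane spanned by $W$ and some of the $a_t$. Then $\mu(h)\ge\eta$. By (a), the matrix
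$$\sum_{a_t\notin h}\alpha(a_t)E_t=\sum_{a_t\notin h}\alpha(a_t)E'_t \tag{3}$$
has rank $N-\mu(h)$. The ranks of the summands on the right add up to at most this number. Hence
$$\operatorname{col}E'_r\subset\bigoplus_{a_t\notin h}B_t\qquad\text{whenever }a_r\notin h. \tag{4}$$

Fix $r\notin H$. Extend $a_r$ to a basis $a_r,a_{s_1},\dots,a_{s_{I-k+1}}$ of $A/W$, and put $h_0=W+\langle a_{s_1},\dots,a_{s_{I-k+1}}\rangle$. Expand $v\in\operatorname{col}E'_r$ as $\sum v_t$, with $v_t\in B_t$, using (4) for $h_0$.

Let $t\ne r$ and $a_t\notin h_0$. Any $k$ of the original vectors are independent, so $a_t$ is not proportional to $a_r$ modulo $W$. Thus it has a nonzero coordinate on some $a_{s_i}$. Put
$$G=W+\langle a_{s_j}:j\ne i\rangle,\qquad h_1=G+\langle a_t\rangle.$$
The hyperplane $h_1$ does not contain $a_r$. So (4) gives a second expansion of $v$, which omits $B_t$. Both expansions use only blocks whose vectors lie outside $G$. These are independent by (b), because $\mu(G)\ge\eta_0$. Therefore $v_t=0$.

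We have shown $\operatorname{col}E'_r\subset B_r$ for all $r\notin H$. The spaces $B_t$ occurring in (3) are independent, so (3) for $h_0$ gives $E'_r=E_r$.

*Step 4.* We now have
$$\sum_{r\in H}E_r\otimes a_r=\sum_{r\in H}E'_r\otimes a'_r+\sum_{r\notin H}E'_r\otimes(a'_r-a_r).$$
The $a_r$ with $r\in H$ are independent, so these $E_r$ also lie in $\langle E'_1,\dots,E'_R\rangle$. Lemma II.2 completes the proof. □

**Theorem II.3.** *Assume*
$$\kappa_B+\kappa_C>2N-\theta. \tag{5}$$
*If $k=2<R$, assume also*
$$\max\{\kappa_B,\kappa_C\}\ge N-\eta_0. \tag{6}$$
*Then (1) is unique.*

*Proof.* If $w$ has support $S$, Sylvester's rank inequality gives
$$\operatorname{rank}\sum_rw_rE_r\ge\min\{N_S,\kappa_B\}+\min\{N_S,\kappa_C\}-N_S\ge\min\{N_S,\ \kappa_B+\kappa_C-N\}.$$
So (5) implies (a). If $k\ge3$, then $\eta_0\ge L_R$ and hence $\theta\le\eta\le2\eta_0$. In this case (5) implies (6). After transposing if necessary, (6) gives (b). In the remaining case $k=R=2$ we have $I=R$. □

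For $R=2$, condition (5) reads $\kappa_B+\kappa_C>L_1+2L_2$. This is the threshold of [1].

**Corollary II.4.** *Let all ranks equal $L$, and assume*
$$I+\frac{\kappa_B}{L}+\frac{\kappa_C}{L}>2R+1. \tag{7}$$
*If $I=2<R$, assume also $\max\{\kappa_B,\kappa_C\}=N$. Then (1) is unique.*

*Proof.* Here $\theta=(I-1)L$ and $\eta_0=(I-2)L$. So (7) is (5), and it implies (6) when $I\ge3$. □

**Example II.5.** For $I<R$, the generic bound of [4, Theorem 2.12] is $K>N-L_1$ and $J\ge N-(L_1+\dots+L_{I-2})$. Theorem II.3 contains it. For $k=I$, the number $\eta$ involves the $I-2$ *largest* ranks where that bound has the smallest, and the loss may be shared freely between $J$ and $K$ when $I\ge3$.

Take six terms of ranks $1,2,\dots,6$ with $I=k=4$. Then $N=21$ and $\theta=12$. Every such $15\times16\times4$ decomposition with $\kappa_B=15$ and $\kappa_C=16$ is unique. The bound just quoted requires $18\times21\times4$, and every applicable bound in [4, Table 1.1] requires a side of length 21.

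**Example II.6.** The fine Kruskal ranks cannot be replaced by $\dim\sum B_r$ and $\dim\sum C_r$. Let all ranks equal $L\ge2$, let $R=I+1$, and let $a_1+\dots+a_R=0$. Let the $C_r$ be independent. Let $B_1,\dots,B_{R-1}$ share a vector $b\neq0$, with no other relation among the $B_r$.

The two dimensions are $N-(I-1)$ and $N$, and they satisfy (7). Yet for $c\in C_R$ we may add $bc^T$ to every block without changing $\mathcal T$ or increasing a rank. The inequality corresponding to (7) holds for the dimensions of every subfamily of two or more terms as well. So the direct block analogue of the Lovitz–Petrov theorem [8] is false.

## III. TWO SENSORS

For two sensors and at least three sources, Theorem II.3 has a converse that holds for every tensor.

**Theorem III.1.** *Let $I=2$ and $R\ge3$. Then (1) is unique if and only if*
$$\max\{\kappa_B,\kappa_C\}=N\quad\text{and}\quad\min\{\kappa_B,\kappa_C\}>N-L_1. \tag{8}$$
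*If (8) fails, there are infinitely many competitors with different sets of terms.*

Up to transposition, (8) says three things: the $C_r$ are independent, any $R-1$ of the $B_r$ are independent, and no $B_r$ lies in the sum of the others.

*Proof.* Here $\theta=L_1$ and $\eta_0=0$, so sufficiency follows from Theorem II.3.

For necessity, choose coordinates and scalings so that $a_r=(1,\lambda_r)$, with distinct $\lambda_r$. Write $E_r=U_rV_r^T$ with $L_r$ columns in each factor, and put $U=[U_1\cdots U_R]$ and $V=[V_1\cdots V_R]$. If (8) fails, then up to transposition one of three cases occurs.

*Case (i): some $R-1$ of the $B_r$ are dependent.* Let $\sum_{r\ne p}b_r=0$, with $b_r\in B_r$ not all zero. Put $\tilde b_r=b_r/(\lambda_r-\lambda_p)$ for $r\ne p$, and $\tilde b_p=-\sum_{r\ne p}\tilde b_r$. Then $\sum_r\tilde b_r\otimes a_r=0$. Take $0\ne c\in C_p$. For every $t$,
$$\mathcal T=\sum_r(E_r+t\,\tilde b_rc^T)\otimes a_r.$$
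The block with index $r\ne p$ has its columns in $B_r$, and the block with index $p$ has its rows in $C_p$. These are infinitely many competitors.

*Case (ii): $U_p=\sum_{r\ne p}U_rG_r$ for some $p$ and some matrices $G_r$.* Let $a=(1,\lambda)$ with $\lambda$ near $\lambda_p$, and put $x_r=(\lambda_p-\lambda)/(\lambda_r-\lambda)$. Then $a_p=x_ra_r+(1-x_r)a$, so
$$\mathcal T=\Big(\sum_{r\ne p}(1-x_r)U_rG_r\Big)V_p^T\otimes a+\sum_{r\ne p}U_r\big(V_r^T+x_rG_rV_p^T\big)\otimes a_r.$$
This is a competitor. Its first term is nonzero and has a direction that varies with $\lambda$.

*Case (iii): any $R-1$ of the $B_r$, and any $R-1$ of the $C_r$, are independent, but $U\beta=0$ and $V\gamma=0$ for some nonzero $\beta,\gamma\in\mathbb F^N$.*

Let $\Pi_r$ be the projection of $\mathbb F^N$ onto its $r$th block of coordinates, and put $\Lambda=\sum\lambda_r\Pi_r$. The two slices of $\mathcal T$ are $UV^T$ and $U\Lambda V^T$. All the vectors $\beta_r=\Pi_r\beta$ and $\gamma_r=\Pi_r\gamma$ are nonzero. Put $g_r=\gamma_r^T\beta_r$.

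We apply the classical rank-one shift of an eigenvalue twice. One shift moves an eigenvalue of $\Lambda$ using $\beta$, and the other moves it back using $\gamma$. For small $t$ define
$$z=\beta_1+\sum_{r\ge2}\frac{tg_1}{\lambda_1+tg_1-\lambda_r}\,\beta_r,\qquad u=t\Big(1+\sum_{r\ge2}\frac{tg_r}{\lambda_1+tg_1-\lambda_r}\Big)^{-1},$$
$$\Lambda_t=\Lambda+t\beta\gamma_1^T-uz\gamma^T.$$
Then $U\Lambda_tV^T=U\Lambda V^T$. We claim that $\Lambda_t$ is similar to $\Lambda$.

Suppose first that $g_1\ne0$. Direct computation gives $(\Lambda+t\beta\gamma_1^T)z=(\lambda_1+tg_1)z$ and $u\gamma^Tz=tg_1$. Hence $\Lambda_tz=\lambda_1z$. The vectors $v$ in the first block with $\gamma_1^Tv=0$ also satisfy $\Lambda_tv=\lambda_1v$. Since $\gamma_1^Tz=g_1\neq0$, the eigenspace of $\lambda_1$ has dimension at least $L_1$.

For $v$ in block $r\ge2$, the vector $v+\frac{u\gamma^Tv}{\lambda_1-\lambda_r}z$ lies in the eigenspace of $\lambda_r$. It vanishes only for $v=0$, because $\Pi_1z\ne0$. So that eigenspace has dimension at least $L_r$, and the claim follows.

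The claim is equivalent to the identities
$$\prod_r(\Lambda_t-\lambda_r)=0,\qquad\det(x-\Lambda_t)=\det(x-\Lambda).$$
They are rational in $(\beta,\gamma,t)$, and their proof did not use $U\beta=0$ or $V\gamma=0$. So they hold for $g_1=0$ as well.

Let $\Pi_r(t)$ be the spectral projections of $\Lambda_t$. The matrices $E_r(t)=U\Pi_r(t)V^T$ have rank at most $L_r$, and $\mathcal T=\sum E_r(t)\otimes a_r$. At $t=0$ we have $\dot\Lambda=\beta\gamma_1^T-\beta_1\gamma^T$, so
$$\dot\Pi_2=\sum_{r\ne2}\frac{\Pi_r\dot\Lambda\Pi_2+\Pi_2\dot\Lambda\Pi_r}{\lambda_2-\lambda_r}=\frac{\beta_2\gamma_1^T-\beta_1\gamma_2^T}{\lambda_2-\lambda_1}.$$
Since $R\ge3$, the vectors $U\beta_1$ and $U\beta_2$ are independent. Also $V\gamma_1\ne0$. Thus $\dot E_2(0)\ne0$, and $E_2(t)$ takes infinitely many values. □

**Example III.2.** Let $I=2$, $R\ge3$, $L_1\ge3$ and $\kappa_B=\kappa_C=N-1$. Then (5) holds. Steps 1 and 2 of the proof of Theorem II.1 do not use (b), so every competitor has the correct directions $\langle a_r\rangle$. By Theorem III.1 the blocks are never determined. An example with unique directions and non-unique blocks appears in [4, Example 2.15].

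## IV. UNKNOWN RANKS

Call (1) *strongly unique* if it is, up to order and scaling, the only expression $\mathcal T=\sum_sE'_s\otimes a'_s$ with nonzero $E'_s$, pairwise independent $a'_s$, and $\sum_s\operatorname{rank}E'_s\le N$. The number of terms is not prescribed.

**Theorem IV.1.** *For arbitrary ranks $L_r$, assume*
$$I+k'_B+k'_C\ge2R+2. \tag{9}$$
*Then (1) is strongly unique, and $\mathcal T$ has rank and border rank $N$.*

De Lathauwer's condition is (9) with $k$ in place of $I$. For rank-one terms under Kruskal's condition, the border rank statement is due to Taveira Blomenhofer and Lovitz [11]. We use the Koszul flattenings of Landsberg and Ottaviani [12], which were applied to uniqueness for rank-one terms in [13]. The following lemma is in the spirit of Green's vanishing theorem [14].

**Lemma IV.2.** *Let $a_1,\dots,a_R$ be nonzero vectors, possibly proportional, spanning a space $A$ of dimension $I$. Let $j,x\ge0$ with $j+x\le I-1$. If any $R-x$ of the spaces $B_r$ are independent, then all the spaces $B_r\otimes(a_r\wedge\bigwedge^jA)$ are independent.*

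*Proof.* We use induction on $x$. The case $x=0$ is clear. Let $x\ge1$ and $\sum\xi_r=0$, with $\xi_r$ in the $r$th space.

Fix $p$ and pass to $A/\langle a_p\rangle$. The terms with $a_r\in\langle a_p\rangle$ become zero. The remaining indices satisfy the hypotheses with $I-1$ and $x-1$, so their terms become zero too. This means that $a_p\wedge\xi_r=0$ for all $r$. The $a_p$ span $A$ and $j+1<I$, so $\xi_r=0$. □

*Proof of Theorem IV.1.* Put $x=R-k'_B$ and $j=R-k'_C$, so that $x+j\le I-2$. Let $\varphi(a):\bigwedge^jA\to\bigwedge^{j+1}A$ be the exterior product with $a$. For $a\ne0$ it has rank $m=\binom{I-1}{j}$. Its transpose is, up to sign, the exterior product with $a$ on $\bigwedge^{I-1-j}A$. The matrix
$$\Phi=\sum_rE_r\otimes\varphi(a_r)$$
depends only on $\mathcal T$, and linearly.

Apply Lemma IV.2 to the $B_r$ with the pair $(j,x)$, and to the $C_r$ with the pair $(I-1-j,\ j)$. It shows that the summands of $\Phi$ have independent column spaces and independent row spaces. So $\operatorname{rank}\Phi=mN$. A rank-one tensor contributes rank at most $m$. Hence $\mathcal T$ has rank and border rank $N$.

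Now take an expression as in the definition of strong uniqueness. Every $a'_s$ lies in $A$, since otherwise a projection onto $A$ killing it would give $\mathcal T$ rank less than $N$. The ranks of the matrices $E'_s\otimes\varphi(a'_s)$ add up to at most $\operatorname{rank}\Phi$, so their column spaces lie in that of $\Phi$. For $a=a'_s$ and $0\ne b\in\operatorname{col}E'_s$ this gives
$$b\otimes\big(a\wedge\textstyle\bigwedge^jA\big)\subset\displaystyle\sum_rB_r\otimes\big(a_r\wedge\textstyle\bigwedge^jA\big). \tag{10}$$

Choose a set $X$ of $x+1$ indices such that $a$ and the $a_p$, $p\in X$, are independent. Fix $p\in X$ and reduce (10) to
$$\bar A=A/\langle a_q:q\in X\setminus\{p\}\rangle.$$
The $R-x$ spaces $B_r$ with $r\notin X\setminus\{p\}$ are independent. So $b=\sum b_r$ over these indices, with $b_r\in B_r$, and $b_r\ne0$ implies $\bar a\wedge\bigwedge^j\bar A\subset\bar a_r\wedge\bigwedge^j\bar A$. Since $\dim\bar A\ge j+2$, this forces $\bar a_r\wedge\bar a=0$. Thus $b_r\ne0$ implies
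$$r\notin X\quad\text{and}\quad a_r\in\langle a\rangle+\langle a_q:q\in X\setminus\{p\}\rangle.$$

The $B_r$ with $r\notin X$ are independent, so the expansion of $b$ is the same for every $p\in X$. Intersecting over $p$ shows that $b_r\ne0$ only if $a_r\in\langle a\rangle$. Hence $a'_s$ is proportional to a single $a_r$, and $\operatorname{col}E'_s\subset B_r$.

We can therefore write the expression as $\sum_rE'_r\otimes a_r$ with $\operatorname{col}E'_r\subset B_r$, allowing zero blocks. Then $\sum_r(E_r-E'_r)\otimes\varphi(a_r)=0$, and Lemma IV.2 gives $E'_r=E_r$. □

For equal ranks, (9) reads
$$I+\lfloor\kappa_B/L\rfloor+\lfloor\kappa_C/L\rfloor>2R+1,$$
which is (7) with both fractions rounded down.

## V. SHARPNESS OF THE BOUNDS

**Theorem V.1.** *Fix any ranks $L_r$, and let $2\le k\le I<R$ or $k=I=R$. With these parameters:*

(i) *some decomposition with $\kappa_B=N-\theta$ and $\kappa_C=N$ is not unique;*

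(ii) *if $k=2<R$, some decomposition with $\kappa_B=\kappa_C=N-\eta_0-1$ is not unique.*

*Proof.* Put $p=I-k+1$ and $Y=\{p,\dots,R\}$. Choose the $a_r$, $r\in Y$, and one more vector $a$ in a $k$-dimensional space $A_0$, with any $k$ of them independent. Let $a_1,\dots,a_{p-1}$ be a basis of a complement of $A_0$ in $A$. These vectors have the prescribed $I$ and $k$.

(i) We take $E_r=U_rV_r^T$ with $[V_1\cdots V_R]$ the identity matrix, so $\kappa_C=N$.

If $\theta=N-L_R$, take generic $U_r$ with $L_R$ rows. Then $\kappa_B=L_R$ and $\operatorname{rank}(E_1+E_R)\le L_R$. A different competitor comes from
$$E_1\otimes a_1+E_R\otimes a_R=E_1\otimes(a_1-a_R)+(E_1+E_R)\otimes a_R.$$

Otherwise $\theta=\eta<N-L_R$. Put $\ell=L_p$. For $r\in Y$ fix an injection $\iota_r:\mathbb F^\ell\to\mathbb F^{L_r}$, with $\iota_p$ the identity. Let $P_0\subset\bigoplus_r\mathbb F^{L_r}$ be spanned by the vectors
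$$\big(\alpha(a_r)\,\iota_rv\big)_{r\in Y},\qquad v\in\mathbb F^\ell,\quad\alpha\in A_0^*,\quad\alpha(a)=0,$$
extended by zero outside $Y$. The projection of $P_0$ to the blocks in a set $H$ has dimension $\ell\min\{|H\cap Y|,k-1\}$.

Obtain $P$ by adjoining $g=\eta-(k-1)\ell\ge0$ generic vectors to $P_0$. Its projection to $H$ has dimension
$$\min\big\{N_H,\ g+\ell\min\{|H\cap Y|,k-1\}\big\}=\min\{N_H,\eta\}.$$
The equality is clear if $|H\cap Y|\ge k-1$. If $|H\cap Y|=m\le k-2$, it follows from
$$N_H\le\eta_0-(k-2-m)\ell=g+m\ell.$$

Let $[U_1\cdots U_R]$ have kernel $P$. Taking $H$ to be the complement of $S$ gives $\dim\sum_{r\in S}B_r=\min\{N_S,N-\eta\}$. So $\operatorname{rank}E_r=L_r$ and $\kappa_B=N-\eta$.

Every $\alpha$ with $\alpha(a)=0$ annihilates $\sum_{r\in Y}U_r\iota_r\otimes a_r$. This sum therefore equals $U'\otimes a$ for a matrix $U'$ with $\ell$ columns. Consequently
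$$\sum_{r\in Y}E_r\otimes a_r=U'V_p^T\otimes a+\sum_{r>p}U_r\big(V_r^T-\iota_rV_p^T\big)\otimes a_r.$$
This gives a competitor in which the direction $a_p$ does not occur.

(ii) Take generic blocks with $J=K=N-\eta_0-1=N_Y-1$. The terms indexed by $Y$ number at least three, and their vectors span a plane. By Theorem III.1 their sum is not uniquely decomposable. □

For unequal ranks, Theorem V.1 shows that the bound on the sum $\kappa_B+\kappa_C$ is optimal. It does not describe every pair $(\kappa_B,\kappa_C)$ that forces uniqueness. For equal ranks the description is complete, by Theorem III.1 and the following direct sums of Derksen's examples [6].

**Theorem V.2.** *Let all ranks equal $L$, and let $2\le I\le R$ and $L\le J,K\le N$. Among the decompositions with $k=I$, $\kappa_B=J$ and $\kappa_C=K$:*

(i) *one is not unique if $I+J/L+K/L\le2R+1$;*

(ii) *one is not strongly unique if $I+\lfloor J/L\rfloor+\lfloor K/L\rfloor\le2R+1$.*

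*Proof.* Take distinct nonzero reals $\lambda_1,\dots,\lambda_{2R}$ and put $c_i=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}$. Lagrange interpolation gives
$$\sum_{i=1}^{2R}c_i\lambda_i^m=0\qquad(0\le m\le2R-2). \tag{11}$$
Write $J=J_1+\dots+J_L$ with parts differing by at most one, and likewise $K=K_1+\dots+K_L$. With $v_n(\lambda)=(1,\lambda,\dots,\lambda^{n-1})^T$, put
$$a_i=v_I(\lambda_i),\qquad E_i=c_i\bigoplus_{l=1}^Lv_{J_l}(\lambda_i)\,v_{K_l}(\lambda_i)^T,\qquad\mathcal T=\sum_{i\le R}E_i\otimes a_i.$$
Then $\dim\sum_{i\in S}B_i=\sum_l\min\{|S|,J_l\}=\min\{N_S,J\}$. So $\kappa_B=J$, and likewise $\kappa_C=K$. By (11), the $l$th direct summand of $\sum_{i\le2R}E_i\otimes a_i$ vanishes whenever $I+J_l+K_l\le2R+1$.

For (i), order the $J_l$ decreasingly and the $K_l$ increasingly. Then $J_l+K_l\le\lceil(J+K)/L\rceil$ for every $l$. All summands vanish, so $\mathcal T=-\sum_{i>R}E_i\otimes a_i$.

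For (ii), order both decreasingly. The last summand vanishes. Exchanging that summand alone writes $\mathcal T$ with $R$ blocks of rank $L-1$ and $R$ blocks of rank one in new directions. □

## VI. APPLICATIONS IN BLIND SIGNAL SEPARATION

As in [1], [3], we observe $y(t)=\sum_{r=1}^Ra_rs_r(t)$ for $t=0,\dots,n-1$. The source $s_r$ is an *exponential polynomial of degree $L_r$*. That is, its shortest linear recurrence has a characteristic polynomial $f_r$ of degree $L_r$, whose roots are the *poles*. Choose $J,K\ge L_R$ with $J+K=n+1$. The Hankel matrices of the observed signals form a tensor (1), with $E_r=(s_r(i+j))_{0\le i<J,\,0\le j<K}$.

The space $B_r$ consists of the first $J$ values of the solutions of the recurrence $f_r$. Hence
$$\dim\sum_{r\in S}B_r=\min\{J,\ \deg\operatorname{lcm}(f_r:r\in S)\}, \tag{12}$$
and similarly for rows. If the sources have disjoint poles, then $\kappa_B=\min\{J,N\}$ and $\kappa_C=\min\{K,N\}$, with no genericity assumption.

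**Corollary VI.1.** *Let the $a_r$ be pairwise independent and span $I$ dimensions.*

(i) *If the sources have disjoint poles, then $2N-\theta$ samples determine the terms $a_rs_r$ among all mixtures of $R$ exponential polynomials of degrees at most $L_1,\dots,L_R$.*

(ii) *For equal degrees $L$ this number is $(2R-I+1)L$. With one sample fewer, two different mixtures satisfying these hypotheses can give the same data.*

(iii) *For $I=2$ and $R\ge3$, the decomposition of the Hankel tensor is unique if and only if the poles are disjoint, $\max\{J,K\}\ge N$ and $\min\{J,K\}>N-L_1$.*

*Proof.* (i) Apply Theorem II.3 with $J=N$ and $K=N-\theta+1$. Matching terms of two mixtures then agree on $n\ge2L_R$ samples. Their degrees are at most $L_R$, so they agree everywhere.

(ii) Use $\lambda_i$, $c_i$ and $a_i$ from Theorem V.2. Let $s_i(t)=c_i\lambda_i^m$ if $t=mL+L-1$, and $s_i(t)=0$ otherwise. The characteristic polynomials $z^L-\lambda_i$ are pairwise coprime. By (11), the mixtures $\sum_{i\le R}a_is_i$ and $-\sum_{i>R}a_is_i$ agree on the first $(2R-I+1)L-1$ samples.

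(iii) By (12), a common pole makes both $\kappa_B$ and $\kappa_C$ smaller than $N$. Now apply Theorem III.1. □

Thus, for equal degrees, the block term decomposition attains the worst-case sample complexity of the separation problem, although it does not impose Hankel structure on the blocks.

**Example VI.2.** Consider three damped sinusoids with disjoint poles, so $L=2$, received by two sensors with pairwise independent mixing vectors. Ten samples arranged as a $6\times5\times2$ tensor always separate them. The same samples arranged as a $7\times4\times2$ tensor never give a unique decomposition. By Theorem III.1, no exact decomposition into three rank-$(2,2,1)$ terms is unique at the sizes $4\times4\times2$ and $4\times2\times2$ used in the experiment of [1].
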